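# Federated Learning Within $N$ Fading Blocks: The Exact Energy–Accuracy Trade-Off and an Iterated-Logarithm Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the smallest optimality gap that federated learning can reach with a given sum transmit energy when training must finish within $N$ fading blocks and the channel gains are revealed causally. We allow every protocol, including nonlinear coding, arbitrary bandwidth, and noiseless feedback. The losses are smooth and satisfy the Polyak–Łojasiewicz inequality, and their gradients need not be bounded. For many devices with little energy each, we find the gap, including its leading constant, in terms of a scalar recursion. An uncoded scheme attains it by letting a device in a fade defer part of its gradient to later blocks. Under Rayleigh fading, the loss relative to a non-fading channel is asymptotically the $N$-fold iterated logarithm of the energy. It is thus unbounded for every fixed $N$, although two blocks would make it bounded if the gains were known in advance. For a fixed number of devices, the energy needed to reach a gap $\varepsilon$ is of the order of $\ln(1/\varepsilon)$ times the $N$-fold iterated logarithm of $1/\varepsilon$.**

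***Index Terms*—Federated learning, over-the-air computation, energy consumption, channel fading, causal power control, converse.**

## I. Introduction

In over-the-air federated learning (OTA-FL), the wireless channel adds the devices' gradients on their way to the parameter server. Fading distorts the weights in this sum. Restoring the weight of a device in a deep fade is costly, while leaving it out removes its data from the update.

Adhikary and Mehta [1] control the transmit powers so that the effective learning rate does not depend on the fading. They compare schemes by the optimality gap reached with a given sum energy. Their problem over several iterations is non-separable and non-causal, and they replace it by one problem per iteration. This raises two questions. What is the smallest gap that any scheme can reach with a given energy? How much is lost by not knowing future fades?

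The related literature falls into three groups.

- *Power control for uncoded aggregation [1]–[4]:* These works optimize the transmit powers and receiver scaling, and obtain clipped or regularized channel inversion. They do not bound what coding or feedback could achieve.
- *Transmission over several blocks [5]–[7]:* Devices accumulate untransmitted gradient entries in [5] and choose among several slots in [6]. Lee and Jindal [7] schedule one user's packet causally before a deadline. For a quadratic cost, they obtain a recursion of the type we use.
- *Converse bounds [8]–[12]:* Uncoded transmission is optimal for certain non-fading Gaussian source problems [8], [9]. For distributed estimation and stochastic optimization without fading, [10]–[12] give bounds that match up to constant or logarithmic factors.

### A. Contributions

- *Converse for all protocols:* For every channel realization, no protocol computes a Gaussian sum with an error more than $N/2$ below an explicit uncoded benchmark with the same energies.
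- *Exact trade-off:* We find the minimax optimality gap in large networks up to a factor $1+o(1)$.
- *Algorithm:* We attain this gap with an uncoded scheme called deferred descent.
- *Price of fading:* Under Rayleigh fading, each additional block replaces the energy penalty by its logarithm. We prove this both for large networks and for a fixed number of devices.

To our knowledge, the trade-off and the iterated-logarithm law are new.

### B. Organization and Notations

Section II gives the model, Section III the trade-off, Section IV the algorithm, and Section V the results for Rayleigh fading. Section VI concludes.

*Notations:* Vectors are in bold font, $\|\cdot\|$ is the $\ell_2$-norm, and $(x)_+=\max\{x,0\}$. For $x\ge1$, the iterated logarithms are $\ell_0(x)=x$ and $\ell_{j+1}(x)=\max\{1,\ln\ell_j(x)\}$. The smallest $j$ with $\ell_j(x)=1$ is $\ln^*x$.

## II. System Model

Device $k\in\{1,\dots,K\}$ has a loss $f_k:\mathbb R^M\to\mathbb R$. The global loss $F=\frac1K\sum_kf_k$ attains its minimum $F^*$. An instance is *admissible* if the following hold for known constants $L\ge\delta>0$ and $G_0,\zeta>0$.

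1. *Smoothness:* Each $\nabla f_k$ is $L$-Lipschitz.
2. *Polyak–Łojasiewicz (PL) inequality and initial gap:* $\|\nabla F(\boldsymbol w)\|^2\ge2\delta(F(\boldsymbol w)-F^*)$ for all $\boldsymbol w$, and $F(\boldsymbol 0)-F^*\le G_0$.
3. *Heterogeneity:* $\frac1K\sum_k\|\nabla f_k(\boldsymbol w^*)\|^2\le\zeta^2$ at every minimizer $\boldsymbol w^*$.

*Channel:* Training spans $N$ fading blocks. Each channel use in block $n$ gives the server

$$y=\sum_{k}h_{k,n}x_k+z,\qquad z\sim\mathcal{CN}(0,\sigma^2),\tag{1}$$

with independent noise. The gains $H=(h_{k,n})$ are independent and identically distributed. The power gain $g_{k,n}=|h_{k,n}|^2$ has mean one and satisfies $\Pr(g\le t)\le Bt$ for all $t>0$ and some constant $B$. This covers Rayleigh, Rician, and Nakagami-$m$ fading with $m\ge1$, as well as no fading.

*Protocols:* A protocol may use the channel any finite number of times in each block, so a block can hold many iterations. A symbol of device $k$ in block $n$ is any measurable function of $f_k$, shared randomness, all earlier channel outputs, and all devices' gains in blocks $1,\dots,n$. The server computes a model $\hat{\boldsymbol w}$ from the outputs, gains, and shared randomness. There is no other uplink and no peak power constraint. Our lower bounds remain valid if such a constraint is added.

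*Objective:* We measure energy in units of $M\sigma^2/2$. Consider the protocols whose expected energy, summed over devices and channel uses, is at most $E$ on every admissible instance. Let $G^*(E)$ be the infimum over these protocols of the worst-case gap $\mathbb E[F(\hat{\boldsymbol w})-F^*]$.

## III. The Energy–Accuracy Trade-Off

We first study the *summation task*. Device $k$ holds an independent vector $\boldsymbol\xi_k\sim\mathcal N(\boldsymbol 0,\boldsymbol I_M)$, and the server forms an estimate $\hat{\boldsymbol S}$ of $\boldsymbol S=\sum_k\boldsymbol\xi_k$.

*Theorem 1:* Take any protocol for this task. Let $e_{k,n}$ be the expected energy of device $k$ in block $n$, given $H$. Then

$$\frac{\mathbb E\big[\|\hat{\boldsymbol S}-\boldsymbol S\|^2\mid H\big]}{M}\ge\min_{\boldsymbol\beta\in[0,\infty)^N}\bigg\{\|\boldsymbol\beta\|^2+\sum_k\Big(1-\sum_n\beta_n\sqrt{g_{k,n}e_{k,n}}\Big)_+^2\bigg\}-\frac N2.\tag{2}$$

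*Proof:* See Appendix A. ∎

*Interpretation:* Suppose the devices send scaled, phase-compensated copies of their vectors and the server combines the blocks with weights $\beta_n$. The error is then the expression in braces without the positive part. Coding, feedback, and bandwidth improve on this benchmark by at most $N/2$, whatever $K$ and $M$ are.

We now account for causality. Given shares $\omega_1,\dots,\omega_N\ge0$ and a terminal value $W_{N+1}>0$, define

$$W_n=\mathbb E\left[\frac1{\omega_ng+1/W_{n+1}}\right],\qquad n=N,\dots,1.\tag{3}$$

With $W_{N+1}=E$, let

$$Q_N(E)=\min_{\omega_1+\dots+\omega_N=1}W_1,\qquad d_N(E)=\frac{Q_N(E)}{E}.\tag{4}$$

A *causal policy* is a sequence of real weights $u_n=u_n(g_1,\dots,g_n)$ for one device. Its *debt* before block $n$ is $r_n=1-\sum_{m<n}u_m$.

*Lemma 1:* (a) $W_1$ is the minimum of $\mathbb E\big[\sum_nu_n^2/(\omega_ng_n)+W_{N+1}r_{N+1}^2\big]$ over causal policies, where a block with $\omega_n=0$ has $u_n=0$ and no cost. It is attained by

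$$u_n=r_n\,\frac{\omega_ng_n}{\omega_ng_n+1/W_{n+1}}.\tag{5}$$

(b) The function $d_N$ is convex and non-increasing, $Ed_N(E)$ is non-decreasing, and

$$d_N(E)=\min_u\bigg\{\frac1E\Big(\sum_n\sqrt{\mathbb E[u_n^2/g_n]}\Big)^2+\mathbb E[r_{N+1}^2]\bigg\},\tag{6}$$

$$\frac1{1+E}\le d_N(E)\le\mathbb E\Big[\frac1{1+Eg}\Big].\tag{7}$$

*Proof:* See Appendix B. ∎

*Lemma 2:* Let $K\ge2$ and $0<\eta\le1$. Every summation protocol with expected sum energy at most $E$ satisfies

$$\frac{\mathbb E\|\hat{\boldsymbol S}-\boldsymbol S\|^2}{KM}\ge(1-2\eta)\,d_N(E)-\frac{5N^3\ln K}{\eta K}.\tag{8}$$

*Proof:* See Appendix C. ∎

Our main result is the following.

*Theorem 2:* Fix $M,L,\delta,G_0,\zeta$, the fading law, and $E_0>0$. Let $K\to\infty$, with $E\ge E_0$ and $N^3E\ln K=o(K)$. Then

$$G^*(E)=(1+o(1))\,\frac{\zeta^2}{2\delta K}\cdot\frac{Q_N(E)}{E-Q_N(E)}.\tag{9}$$

*Proof:* The lower bound is proved in Appendix D and the upper bound in Appendix E. ∎

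*Comments:*

- Neither $L$ nor $G_0$ appears in the leading term. Training costs, to first order, as much as computing one average.
- Without fading, the last factor in (9) is $1/E$. By (7), it is never smaller, so fading cannot help in this regime.

## IV. Deferred Descent

### A. Algorithm

Let $\boldsymbol\omega$ attain the minimum in (4), and let $T=\lceil3(L/\delta)\ln K\rceil$. Every model update has the form $\boldsymbol w\leftarrow\boldsymbol w-\boldsymbol p/L$, where $\boldsymbol p$ estimates $\nabla F(\boldsymbol w)$. Appendix E specifies the amplitudes.

1) *Coarse descent (block 1):* Starting from $\boldsymbol 0$, run $T$ low-energy iterations with channel inversion. Call the result $\boldsymbol w_0$.

2) *Deferred aggregation (blocks $1,\dots,N$):* Device $k$ computes $u_{k,n}$ from its own gains by (5). In each block with $\omega_n>0$, it sends

$$\boldsymbol x_{k,n}=\frac{\rho\,u_{k,n}}{\sqrt{\omega_n}\,h_{k,n}}\nabla f_k(\boldsymbol w_0).\tag{10}$$

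The server forms $\boldsymbol p_0=\sum_n\sqrt{\omega_n}\,\Re\{\boldsymbol y_n\}\big/\big(\rho K(1-d_N(E))\big)$.

3) *Refinement (block $N$):* Starting from $\boldsymbol w_0$, run $T$ iterations in which the devices send $\nabla f_k(\boldsymbol w_t)-\nabla f_k(\boldsymbol w_0)$ with channel inversion. The server adds the received average to $\boldsymbol p_0$. This anchoring idea comes from variance reduction [13].

If any power gain in block 1 or $N$ is below $K^{-4}$, the protocol aborts and outputs $\boldsymbol 0$.

### B. Implementation Aspects

Phase 2 consumes all but a vanishing fraction of the energy. It uses $M$ symbols per block, and each device needs only its own gains and precomputed constants. For $N=1$, (10) is regularized channel inversion [2], [4]. For $N>1$, the regularizer $1/W_{n+1}$ reflects the cost of repaying the debt later. Phases 1 and 3 hold the effective learning rate at $1/L$, as in [1].

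## V. Results for Rayleigh Fading

*Theorem 3:* Under Rayleigh fading, for all $N\ge1$ and $E\ge1$,

$$\tfrac12\,\ell_N(E)\le Q_N(E)\le8\,\ell_N(E).\tag{11}$$

For fixed $N$, $Q_N(E)/\ell_N(E)\to1$ as $E\to\infty$. Hence, if $N$ is fixed and $E\to\infty$ in Theorem 2,

$$G^*(E)=(1+o(1))\,\frac{\zeta^2}{2\delta KE}\,\underbrace{\ln\ln\cdots\ln}_{N}E.\tag{12}$$

*Proof:* See Appendix F. ∎

*Comments:*

- *Number of blocks:* Fading costs a bounded factor if and only if $N\ge\ln^*E-O(1)$.
- *Cost of causality:* A device that knew two gains in advance could use $u_n=g_n/(g_1+g_2)$ and $\omega_n=1/2$. This leaves no debt and costs $2\,\mathbb E[1/(g_1+g_2)]=2$. Two blocks with foresight therefore beat any fixed number of causal blocks by an unbounded factor.
- *Numerical example:* For $E=10^3$, (3) gives $Q_1\approx6.34$. The shares $(0.7,0.3)$ give $Q_2\le3.1$, so a second block halves the gap.

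The same law holds for small networks at high accuracy.

*Theorem 4:* Under Rayleigh fading, fix $K,N,M,L,\delta,G_0,\zeta$. As $\varepsilon\to0$, the energy needed to reach a worst-case gap $\varepsilon$ is

$$\Theta\big(\ln(1/\varepsilon)\,\ell_N(1/\varepsilon)\big).\tag{13}$$

*Proof:* See Appendix G. ∎

Thus, $G^*(E)=e^{-\Theta(\sqrt E)}$ for $N=1$ and $G^*(E)=e^{-\Theta(E/\ell_{N-1}(E))}$ for $N\ge2$. No fixed number of blocks makes the gap decay geometrically in the energy.

## VI. Conclusion

We found the minimax optimality gap for a given energy and deadline in large networks, and showed that an uncoded scheme attains it. Under Rayleigh fading, the price of not knowing future gains is the $N$-fold iterated logarithm.

We have not determined the trade-off in large networks once $E$ reaches the order of $K/\ln K$, or the constant in (13). Our schemes use full local gradients. Mini-batch noise, peak power limits, and unequal path losses remain to be treated.

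## Appendix

### A. Proof of Theorem 1

Condition on $H$, and write $\langle\boldsymbol a,\boldsymbol b\rangle=\mathbb E[\boldsymbol a^T\boldsymbol b]/M$. Let $D$ be the left side of (2), which we may assume finite. Put $a_k=\langle\hat{\boldsymbol S},\boldsymbol\xi_k\rangle$, $\boldsymbol\psi=\hat{\boldsymbol S}-\sum_ka_k\boldsymbol\xi_k$, and $\nu=\langle\boldsymbol\psi,\boldsymbol\psi\rangle$. Since $\boldsymbol\psi$ is orthogonal to every $\boldsymbol\xi_k$,

$$D=\nu+\sum_k(1-a_k)^2.\tag{14}$$

*(a) Splitting the noise:* An equal split of the noise among all devices is used in [12]. We split it unequally among a few. Take a non-empty set $\mathcal B$ of devices and numbers $\lambda_{k,n}>0$ with $\sum_{k\in\mathcal B}\lambda_{k,n}=1$ for each $n$. In every channel use of block $n$, write $z=\sum_{k\in\mathcal B}z_k$ with independent $z_k\sim\mathcal{CN}(0,\lambda_{k,n}\sigma^2)$. Put $y_k=h_{k,n}x_k+z_k$.

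Let $\mathcal G$ consist of all these $y_k$, the shared randomness, and $(\boldsymbol\xi_l)_{l\notin\mathcal B}$. By induction over channel uses, $\mathcal G$ determines the true outputs, and hence $\hat{\boldsymbol S}$. For a fixed value of $\mathcal G$, the symbols of device $k$ depend only on $\boldsymbol\xi_k$. The likelihood therefore factorizes over $k\in\mathcal B$, so these $\boldsymbol\xi_k$ are independent given $\mathcal G$.

Given the shared randomness, the other devices' vectors, and the past observations, only $y_k$ carries information about $\boldsymbol\xi_k$. It carries at most $g_{k,n}\mathbb E|x_k|^2/(\lambda_{k,n}\sigma^2)$ nats. By the chain rule,

$$I(\boldsymbol\xi_k;\mathcal G)\le\frac M2I_k,\qquad I_k=\sum_n\frac{g_{k,n}e_{k,n}}{\lambda_{k,n}}.$$

Let $\tilde{\boldsymbol\xi}_k=\boldsymbol\xi_k-\mathbb E[\boldsymbol\xi_k\mid\mathcal G]$ and $v_k=\langle\tilde{\boldsymbol\xi}_k,\tilde{\boldsymbol\xi}_k\rangle$. The Gaussian rate-distortion bound gives $v_k\ge e^{-I_k}$.

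For $l\ne k$, $\tilde{\boldsymbol\xi}_k$ is orthogonal to $\boldsymbol\xi_l$, $\tilde{\boldsymbol\xi}_l$, and $\hat{\boldsymbol S}$. Hence, the vectors $\boldsymbol q_k=\tilde{\boldsymbol\xi}_k-v_k\boldsymbol\xi_k$, $k\in\mathcal B$, are orthogonal, with

$$\langle\boldsymbol q_k,\boldsymbol q_k\rangle=v_k(1-v_k),\qquad\langle\boldsymbol\psi,\boldsymbol q_k\rangle=-a_kv_k.$$

In particular, $v_k=1$ forces $a_k=0$, so a device that spends no energy has $a_k=0$.

Let $\bar a_k$ be $a_k$ clipped to $[0,1]$, and suppose $\bar a_k>0$ on $\mathcal B$. Bessel's inequality and $1/(e^x-1)\ge1/x-1/2$ give

$$\nu\ge\sum_{k\in\mathcal B}\frac{a_k^2v_k}{1-v_k}\ge\sum_{k\in\mathcal B}\frac{\bar a_k^2}{e^{I_k}-1}\ge\sum_{k\in\mathcal B}\frac{\bar a_k^2}{I_k}-\frac{|\mathcal B|}2.\tag{15}$$

*(b) Choosing the split:* If every $\bar a_k$ is zero, (2) holds with $\boldsymbol\beta=\boldsymbol 0$. Otherwise, put $c_{k,n}=\sqrt{g_{k,n}e_{k,n}}$. Let $\boldsymbol\beta\in\mathbb R^N$ have the least norm subject to $\boldsymbol\beta^T\boldsymbol c_k\ge\bar a_k$ for all $k$ with $\bar a_k>0$. These constraints are feasible because each such $\boldsymbol c_k$ is non-negative and non-zero.

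The optimality conditions give $\boldsymbol\beta=\sum_{k\in\mathcal B}\pi_k\boldsymbol c_k$, where $\pi_k>0$ and the constraints in $\mathcal B$ are tight. In particular, $\boldsymbol\beta\ge\boldsymbol 0$. By Carathéodory's theorem for cones, we can take $|\mathcal B|\le N$.

Choose $\lambda_{k,n}=\pi_kc_{k,n}/\beta_n$, with arbitrary shares when $\beta_n=0$. A share vanishes only where $c_{k,n}=0$, and (15) extends to this case by taking a limit of positive shares. Now $I_k=\boldsymbol\beta^T\boldsymbol c_k/\pi_k=\bar a_k/\pi_k$, so

$$\sum_{k\in\mathcal B}\frac{\bar a_k^2}{I_k}=\sum_{k\in\mathcal B}\pi_k\boldsymbol\beta^T\boldsymbol c_k=\|\boldsymbol\beta\|^2.$$

Thus, $\nu\ge\|\boldsymbol\beta\|^2-N/2$. For every $k$, we also have $(1-a_k)^2\ge(1-\bar a_k)^2\ge(1-\boldsymbol\beta^T\boldsymbol c_k)_+^2$. Substituting in (14) proves (2).

### B. Proof of Lemma 1

Part (a) follows by backward induction from

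$$\min_u\Big\{\frac{u^2}c+W(r-u)^2\Big\}=\frac{r^2}{c+1/W},\tag{16}$$

whose minimizer is $u=rc/(c+1/W)$.

For $A_n\ge0$, the minimum of $\sum_nA_n^2/\omega_n$ over shares that sum to one is $(\sum_nA_n)^2$. With (a), this gives (6) and both monotonicity claims. The objective in (6) is jointly convex in $(u,E)$, since its first term is a squared norm divided by $E$. Hence, $d_N$ is convex.

Jensen's inequality gives $1/W_n\le\omega_n+1/W_{n+1}$, so

$$W_n\ge E/(1+E)\quad\text{for all }n.\tag{17}$$

This is the lower bound in (7). The upper bound follows from $\omega_1=1$.

### C. Proof of Lemma 2

The minimizer in (2) depends on future gains. We handle this with a bound that holds uniformly over a grid.

*(a) A supporting line:* Write $d=d_N(E)$, and let $-\mu$ be a subgradient of $d_N$ at $E$. By (7), $d>0$ and $d_N(E')\to0$ as $E'\to\infty$, so $\mu>0$. For $0<t<1$, we have $d+\mu tE\le d_N((1-t)E)\le d/(1-t)$. Letting $t\to0$ gives $\mu E\le d$.

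For $\boldsymbol b\in(0,\infty)^N$, let $V_n$ solve (3) with shares $b_n/\mu$ and terminal value $V_{N+1}=1$. Let $u$ be the corresponding policy (5), and put $E'=\sum_n\mathbb E[u_n^2/g_n]/b_n$. Lemma 1 and the Cauchy–Schwarz inequality give

$$\sum_nb_n+V_1=\sum_nb_n+\mathbb E[r_{N+1}^2]+\mu E'\ge d_N(E')+\mu E'\ge d+\mu E.\tag{18}$$

*(b) A fixed $\boldsymbol b$:* By causality, $e_{k,n}$ depends only on the gains in blocks $1,\dots,n$. Define

$$r_{k,n}=\Big(1-\sum_{m<n}\sqrt{Kb_mg_{k,m}e_{k,m}}\Big)_+,\qquad J_n=\sum_k\Big(\mu K\sum_{m<n}e_{k,m}+V_nr_{k,n}^2\Big).$$

By (16),

$$\mu Ke_{k,n}+V_{n+1}r_{k,n+1}^2\ge X_{k,n}:=\frac{r_{k,n}^2}{b_ng_{k,n}/\mu+1/V_{n+1}}.$$

Given the earlier blocks, the $X_{k,n}$ are independent, lie in $[0,1]$, and have means $V_nr_{k,n}^2$. Put $s=\eta/N$ and

$$Z_n(\boldsymbol b)=s\sum_k\big((1-s)V_nr_{k,n}^2-X_{k,n}\big).$$

Since $e^{-sx}\le1-s(1-s)x$ on $[0,1]$, we have $\mathbb E[e^{Z_n}]\le1$. The bound on $X_{k,n}$ also gives $J_{n+1}\ge(1-s)J_n-(Z_n)_+/s$. As $J_1=KV_1$,

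$$J_{N+1}\ge(1-\eta)KV_1-\frac1s\sum_n(Z_n(\boldsymbol b))_+.\tag{19}$$

*(c) All $\boldsymbol b$ at once:* Put $b_n=\beta_n^2/K$ in (2) and divide by $K$. The minimizer has $\sum_nb_n\le1$. Rounding it up to the grid $\{1/K,2/K,\dots,1\}^N$ raises the objective by at most $N/K$. Over this grid,

$$\mathbb E\Big[\max_{\boldsymbol b}(Z_n(\boldsymbol b))_+\Big]\le\ln(1+K^N)\le2N\ln K.$$

Add $\mu\sum_{k,n}e_{k,n}$ to both sides of the normalized (2), apply (19) and (18), and average over $H$. This yields

$$\frac{\mathbb E\|\hat{\boldsymbol S}-\boldsymbol S\|^2}{KM}+\mu E\ge(1-\eta)(d+\mu E)-\frac{3N}{2K}-\frac{2N^3\ln K}{\eta K}.$$

Using $\mu E\le d$ gives (8).

### D. Proof of the Lower Bound in Theorem 2

Take a protocol with energy $E$ and worst-case gap $G$. Draw $\boldsymbol\xi_k$ as in the summation task and, independently, $\boldsymbol m\sim\mathcal N(\boldsymbol 0,K^{-1/2}\boldsymbol I_M)$. Let

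$$f_k(\boldsymbol w)=\frac\delta2\|\boldsymbol w-\tau(\boldsymbol m+\boldsymbol\xi_k)\|^2,\qquad\delta^2\tau^2M=(1-K^{-1/4})\zeta^2.$$

By chi-square tail bounds, this instance is admissible except with probability $e^{-\Omega(\sqrt K)}$.

To control the exceptional instances, silence each device before its energy exceeds $K^5$, and project $\hat{\boldsymbol w}$ onto the ball of radius $\sqrt{2G_0/\delta}$ around $\boldsymbol 0$. On an admissible instance, this ball contains the minimizer, and silencing occurs with probability at most $E/K^5$. On the other instances, the energy is at most $K^6$. The gap also has a bounded second moment under the prior. Averaged over the prior, the modified protocol therefore has energy at most $E+o(1)$ and gap at most $G+O(K^{-4})$.

Put $\boldsymbol\epsilon=K\hat{\boldsymbol w}/\tau-K\boldsymbol m-\boldsymbol S$ and $\Delta=\mathbb E\|\boldsymbol\epsilon\|^2/(KM)$. The averaged gap equals

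$$(1-K^{-1/4})\,\frac{\zeta^2\Delta}{2\delta K}.\tag{20}$$

Given the losses, $\boldsymbol\epsilon$ and $\boldsymbol S$ are independent. The conditional mean of $\boldsymbol S$ is $(K\boldsymbol m+\boldsymbol S)/(1+\sqrt K)$, whose mean square is $KM/(1+\sqrt K)$. Hence, $|\mathbb E[\boldsymbol S^T\boldsymbol\epsilon]|\le KM\sqrt\Delta\,K^{-1/4}$.

Now treat $\boldsymbol m$ as shared randomness. Then $\hat{\boldsymbol S}=(\boldsymbol S+\boldsymbol\epsilon)/(1+\Delta)$ is a valid estimate in the summation task, and

$$\frac{\mathbb E\|\hat{\boldsymbol S}-\boldsymbol S\|^2}{KM}\le\frac{\Delta+\Delta^2+2\Delta^{3/2}K^{-1/4}}{(1+\Delta)^2}\le(1+K^{-1/4})\frac\Delta{1+\Delta}.$$

Apply Lemma 2 with $\eta\to0$ slowly. By Lemma 1(b) and $N^3E\ln K=o(K)$, the left side is at least $(1-o(1))d$, where $d=d_N(E)$. By (7) and $E\ge E_0$, $d$ is bounded away from one. Therefore, $\Delta\ge(1-o(1))d/(1-d)$. Since $d/(1-d)\ge1/E$, the $O(K^{-4})$ term is negligible against (20), and the bound follows.

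### E. Proof of the Upper Bound in Theorem 2

Smoothness and the PL inequality give

$$F(\boldsymbol w-\boldsymbol p/L)-F^*\le\Big(1-\frac\delta L\Big)(F(\boldsymbol w)-F^*)+\frac{\|\boldsymbol p-\nabla F(\boldsymbol w)\|^2}{2L}.\tag{21}$$

Smoothness also gives $\|\nabla F\|^2\le2L(F-F^*)$. Under the PL inequality, every $\boldsymbol w$ lies within $\sqrt{2(F(\boldsymbol w)-F^*)/\delta}$ of a minimizer [14, Th. 2]. Thus,

$$\Big(\frac1K\sum_k\|\nabla f_k(\boldsymbol w)\|^2\Big)^{1/2}\le\zeta+L\sqrt{2(F(\boldsymbol w)-F^*)/\delta}.\tag{22}$$

An abort has probability $O(K^{-3})$, so it adds $O(K^{-3})$ to the gap. We may therefore analyze the run that never aborts, and charge an inversion only when $g\ge K^{-4}$. The expected cost factor is $\mathbb E[g^{-1};\,g\ge K^{-4}]=O(\ln K)$.

Suppose the devices invert their channels with a common amplitude to average vectors of mean square at most $A^2$, with noise of mean square $\nu$. This takes energy

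$$O\big(A^2\ln K/(K\nu)\big),\tag{23}$$

provided that the vectors are independent of $H$ or all have norm at most $A$.

*Phase 1:* Take $\nu=\delta K^{-1/2}$. The iterates are independent of $H$. By (21) and (22), $A=O(1)$ throughout, and the expected gap at $\boldsymbol w_0$ is at most $K^{-1/2}$ for large $K$. The energy is $O(K^{-1/2}\ln^2K)=o(E)$.

*Phase 2:* By (22), the vectors $\nabla f_k(\boldsymbol w_0)$ have average mean square at most $A^2$, with $A=\zeta+L\sqrt{2/\delta}\,K^{-1/4}$. They are independent of $H$. Let $d=d_N(E)$ and $P=\mathbb E[\sum_nu_n^2/(\omega_ng_n)]$. The choice $\rho^2=EM\sigma^2/(2PKA^2)$ uses energy at most $E$.

Lemma 1 gives $P/E+\mathbb E[r_{N+1}^2]=d$, and (5) gives $\mathbb E[r_{N+1}]=\prod_nW_n/W_{n+1}=d$. The normalized weights $(1-r_{k,N+1})/(1-d)$ are therefore independent with mean one. Adding their variance to the receiver noise,

$$\mathbb E\|\boldsymbol p_0-\nabla F(\boldsymbol w_0)\|^2\le\frac{A^2}K\cdot\frac{\operatorname{Var}(r_{N+1})+P/E}{(1-d)^2}=\frac{A^2}K\cdot\frac d{1-d}=:2\delta\varepsilon.$$

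By (7), $\varepsilon=O(1/K)$ and $\varepsilon=\Omega(1/(KE))$.

*Phase 3:* If $\boldsymbol w_t=\boldsymbol w_0$, nothing is sent. Otherwise, the devices divide their differences by the known number $\|\boldsymbol w_t-\boldsymbol w_0\|$, and the server multiplies it back. The transmitted vectors have norm at most $L$. With $\nu=\varepsilon K^{1/4}$ in (23), the phase uses energy $O(EK^{-1/4}\ln^2K)=o(E)$.

The noise is fresh and has mean zero, so the gradient error at step $t$ has mean square at most

$$2\delta\varepsilon+\varepsilon K^{1/4}\,\mathbb E\|\boldsymbol w_t-\boldsymbol w_0\|^2.\tag{24}$$

Suppose that (24) is at most $4\delta\varepsilon$ at all earlier steps. By (21), the expected gaps so far are at most $K^{-1/2}$. Each earlier update then has mean square $O(K^{-1/2})$, so $\mathbb E\|\boldsymbol w_t-\boldsymbol w_0\|^2=O(T^2K^{-1/2})$. Hence, (24) equals $(1+o(1))2\delta\varepsilon$ uniformly in $t\le T$, which closes the induction.

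By (21), the final gap is at most $(1+o(1))\varepsilon+O(K^{-3})=(1+o(1))\varepsilon$. Reducing $\rho^2$ by a factor $1-o(1)$ pays for Phases 1 and 3, and changes this bound by a factor $1+o(1)$.

### F. Proof of Theorem 3

For exponential $g$, let $\phi(v)=\mathbb E[1/(g+1/v)]=e^{1/v}E_1(1/v)$, where $E_1$ is the exponential integral. By [15, Eqs. 5.1.11 and 5.1.20], $\phi(v)/\ln v\to1$ as $v\to\infty$, and

$$\tfrac12\ln(1+2v)\le\phi(v)\le\ln(1+v).$$

Since $\omega_n\le1$, we have $W_n\ge\phi(W_{n+1})$. For $\omega_n>0$, we also have $W_n=\phi(\omega_nW_{n+1})/\omega_n$. Write $\ell_j=\ell_j(E)$.

*Lower bound:* If $W_{n+1}\ge\ell_j/2$, then $W_n\ge\frac12\ln\ell_j$. Also, $W_n\ge1/2$ by (17). Thus, $W_n\ge\ell_{j+1}/2$, and induction gives $W_1\ge\ell_N/2$.

*Upper bound:* $W_1$ is non-increasing in each share, so we may use $\omega_n=2^{-n}$. We claim that $W_n\le2^n(n+3)\ell_{N+1-n}$. This holds for $n=N+1$. If it holds for $n+1$, then

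$$W_n\le2^n\ln\big(1+(2n+8)\ell_{N-n}\big)\le2^n\big(1+\ln(2n+9)\big)\ell_{N+1-n}.$$

As $1+\ln(2n+9)\le n+3$ for $n\ge1$, the claim follows. The case $n=1$ completes (11).

*Fixed $N$:* The $N$-fold iterate of $\phi$ at $E$ is a lower bound on $Q_N(E)$, and it is asymptotic to $\ell_N$. For $N=1$, it is exact. For $N>1$, take $\omega_1=1-\eta$ and divide $\eta$ equally among the other blocks. Then $W_2=O(\ell_{N-1})$, so $W_1\le(1+o(1))\ell_N/(1-\eta)$. Letting $\eta\to0$ proves the limit. Substituting in (9) gives (12).

### G. Proof of Theorem 4

*Lower bound:* Let $f_1=\frac\delta2\|\boldsymbol w-\boldsymbol\xi\|^2$ and $f_k=\frac\delta2\|\boldsymbol w\|^2$ for $k>1$. Take $\boldsymbol\xi$ uniform on a cube around $\boldsymbol 0$ that is small enough for admissibility. Given $H$, the server obtains at most $MR/2$ nats about $\boldsymbol\xi$, where $R=\sum_ng_{1,n}e_{1,n}$. By the Shannon lower bound, the conditional gap is at least $ce^{-R}$ for a constant $c>0$.

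Put $p=\sqrt{\varepsilon/c}$. Markov's inequality gives $\Pr(R\le\ln(1/p))\le p$. For $0<s<\ln(1/p)$, let $n(s)$ be the first block in which the partial sum of $R$ exceeds $s$, or $N+1$ if there is none. This is a stopping time for the gains. Since $\mathbb E[\min\{1/g,v\}]\ge\phi(v)$, backward induction gives

$$\mathbb E\big[1/g_{1,n(s)};\,n(s)\le N\big]+p^{-1}\Pr(n(s)>N)\ge\phi^{\circ N}(1/p),$$

where $\phi^{\circ N}$ is the $N$-fold iterate. The second term is at most one. Given $H$, the expected energy of device 1 is $\int_0^Rds/g_{1,n(s)}$. Its mean is therefore at least $\ln(1/p)\,(\phi^{\circ N}(1/p)-1)$, which has the order in (13).

*Upper bound:* We first train inside one block by sending innovations, as in [16], [17]. The server keeps an estimate $\boldsymbol c_k$ of each local gradient, initially zero, which device $k$ knows by feedback. At step $t$, device $k$ sends $\nabla f_k(\boldsymbol w_t)-\boldsymbol c_k$ in its own slot with channel inversion. Its amplitude is chosen so that the updated $\boldsymbol c_k$ has mean square error $\delta G_0q^t$, where $q=1-\delta/(2L)$. The server descends along the average of the $\boldsymbol c_k$.

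By (21) and induction, the expected gap at step $t$ is at most $G_0q^t$. The update, and hence the next innovation, has mean square $O(q^t)$. Each step thus needs constant expected received energy per device. The iterates do not depend on the gains. Reaching a gap $\varepsilon/2$ in block $n$ therefore costs $O(C_n\ln(1/\varepsilon))$, where $C_n=\sum_k1/g_{k,n}$.

Put $v_{N+1}=2G_0K^2/\varepsilon$ and $v_n=\mathbb E[\min\{C_n,v_{n+1}\}]$. Train in the first block with $C_n\le v_{n+1}$, and output $\boldsymbol 0$ if there is none. The latter has probability at most $\Pr(C_N>v_{N+1})\le K^2/v_{N+1}$, so it adds at most $\varepsilon/2$ to the gap. By backward induction, the expected value of the $C_n$ that is paid is at most $v_1$. Finally, $v_n\le K(1+(\ln v_{n+1})_+)$, so $v_1=O(\ell_N(1/\varepsilon))$.
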